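# A Short Proof of the Convergence Theorem for Accelerated Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short and self-contained proof of the theorem of Ghadimi and Lan on the generic accelerated stochastic approximation (AC-SA) algorithm, including its large-deviation part. The standard analysis splits the stochastic error into a martingale and a sum of squared gradient errors, and needs exponential estimates for both. We keep the error of each iteration in one piece. On a bounded set it grows only linearly with the gradient error, so the squared errors are needed only to bound its mean. One Chernoff bound then finishes the proof, and we derive it from a single scalar inequality without distinguishing cases. The resulting estimates are somewhat sharper than the original ones.

**Keywords:** stochastic approximation, convex optimization, acceleration, large deviation

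## 1 Introduction

Stochastic approximation (SA), which goes back to Robbins and Monro [16], minimizes a function from noisy observations of its gradients. Nemirovski et al. [13] obtained finite-time guarantees for mirror descent SA, both in expectation and with high probability, and Lan [8] combined this method with Nesterov's acceleration [14]. Ghadimi and Lan [5] then introduced the generic AC-SA algorithm, which also exploits strong convexity. Their main result, [5, Theorem 1], is the subject of this paper. (References to numbered results in [5] follow its manuscript of June 2012.)

The problem to be solved is

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\}. \tag{1.1}$$

Here $X$ is a closed convex subset of a Euclidean space, $f,\mathcal X:X\to\mathbb R$ are convex, and $x^*$ will denote an arbitrary optimal solution. When called for the $t$-th time, at a point $x$, a stochastic oracle returns a vector $G(x,\xi_t)$ with mean $g(x)\in\partial f(x)$, where $\xi_1,\xi_2,\ldots$ are i.i.d. For some $L,M,\mu\ge0$,

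$$\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle g(y),x-y\rangle\le\frac L2\|x-y\|^2+M\|x-y\|,\quad\forall x,y\in X. \tag{1.2}$$

The basic requirement on the noise is a variance bound.

**A1:** $\mathbb E\|G(x,\xi_t)-g(x)\|_*^2\le\sigma^2$ for all $x\in X$ and $t\ge1$.

The proof in [5] (see also [9, Section 4.2]) bounds the error of iteration $t$ by two terms, one linear and one quadratic in the gradient error $\delta_t$. Its large-deviation part then has three steps. The linear terms are handled by a martingale inequality quoted from Lan, Nemirovski and Shapiro [10], whose proof uses the numerical inequality $e^u\le u+e^{9u^2/16}$ and treats small and large exponents separately. The quadratic terms are handled by a second concentration argument. A union bound joins the two.

The later high-probability analyses known to us start from the same decomposition (see, e.g., [3, 12]). In particular, Ene and Nguyen [4] and Liu et al. [12] remove the need for a bounded domain when $\mu=0$. The argument in [12] estimates the linear and quadratic terms jointly, using a restricted range of exponents and a recursively defined sequence of weights. Cutkosky [2] and Joulani et al. [7] derive acceleration simply from online learning, but for other algorithms, and their results do not contain [5, Theorem 1].

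Our proof simplifies the standard one in two ways. Firstly, we represent the noise of iteration $t$ by a single random variable $\zeta_t$. Its conditional mean is bounded by a multiple of $\sigma^2$, while on a bounded set its absolute value is bounded by a multiple of $\|\delta_t\|_*$. Hence no concentration inequality for a sum of squared errors is needed, and neither is a union bound. The corresponding terms also disappear from the conclusion.

Secondly, we prove the required martingale inequality in a few lines, with the same constant as in [10] and with a nonzero mean allowed. The proof multiplies two elementary inequalities and integrates twice.

The remaining ingredients are known. The deterministic estimates are a condensed form of those in [5, 8, 17], the point $x_{t-1}^+$ below is taken from [5], and Lemma 2 is the usual three-point inequality [1, 17]. Bounding a one-step error both quadratically and, through the diameter, linearly is a device from online learning; see Orabona and Pál [15], and Liu [11] for heavy-tailed noise. Estimating an exponential moment through a second derivative goes back at least to Hoeffding [6]. We have not seen these ideas used for the two simplifications above. No result from these works is assumed in our proof.

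Section 2 recalls prox-functions. Section 3 states and proves the theorem, Section 4 applies it to one stepsize policy, and Section 5 concludes.

### 1.1 Notation and terminology

- $\|\cdot\|$ is an arbitrary norm and $\|\cdot\|_*$ is its dual norm.
- $R:=\sup_{x\in X}\|x-x^*\|$, which may be infinite.
- $\mathbb E_{t-1}$ denotes conditional expectation given $\xi_1,\ldots,\xi_{t-1}$.

## 2 Preliminary: the prox-function

Let $\omega:X\to\mathbb R$ be continuously differentiable and strongly convex with modulus $\nu>0$. Its prox-function satisfies

$$V(x,z):=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle\ge\frac\nu2\|z-x\|^2. \tag{2.1}$$

As in [5], we take the subproblem (3.2) below to be solvable, and when $\mu>0$ we require the growth condition

$$V(x,z)\le\frac12\|z-x\|^2,\quad\forall x,z\in X. \tag{2.2}$$

## 3 The generic accelerated stochastic approximation algorithm

We state the algorithm and the theorem in Subsection 3.1. The whole proof is in Subsection 3.2.

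### 3.1 The algorithm and its convergence properties

**The generic AC-SA algorithm [5]**

Choose $x_0^{ag}=x_0\in X$, $\alpha_1=1$, $\alpha_t\in(0,1)$ for $t\ge2$, and $\gamma_t>0$ for $t\ge1$. Write $\beta_t:=(1-\alpha_t)\mu+\gamma_t$. For $t=1,2,\ldots$, compute

$$x_t^{md}=\frac{(1-\alpha_t)(\mu+\gamma_t)x_{t-1}^{ag}+\alpha_t\beta_tx_{t-1}}{\mu+\gamma_t-\alpha_t^2\mu}, \tag{3.1}$$

$$x_t=\arg\min_{x\in X}\Big\{\alpha_t\big[\langle G(x_t^{md},\xi_t),x\rangle+\mathcal X(x)+\mu V(x_t^{md},x)\big]+\beta_tV(x_{t-1},x)\Big\}, \tag{3.2}$$

$$x_t^{ag}=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_t. \tag{3.3}$$

The large-deviation bound uses a light-tail condition, in which $\sigma>0$. It implies A1 by Jensen's inequality.

**A2:** $\mathbb E\exp\{\|G(x,\xi_t)-g(x)\|_*^2/\sigma^2\}\le e$ for all $x\in X$ and $t\ge1$.

Put $\Gamma_1:=1$, $\Gamma_t:=(1-\alpha_t)\Gamma_{t-1}$ for $t\ge2$, and

$$q_t:=\nu(\mu+\gamma_t)-L\alpha_t^2,\qquad W_t:=\Gamma_t\sum_{\tau=1}^t\frac{\alpha_\tau^2}{\Gamma_\tau q_\tau}.$$

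**Theorem 1** *Suppose that (2.2) holds if $\mu>0$, that $q_t>0$ for all $t\ge1$, and that the sequence $\{\gamma_t/\Gamma_t\}_{t\ge1}$ is constant. Then the following hold for every $t\ge1$.*

*a) Under A1,*

$$\mathbb E[\Psi(x_t^{ag})-\Psi^*]\le B_e(t):=\Gamma_t\gamma_1V(x_0,x^*)+(M^2+\sigma^2)W_t. \tag{3.4}$$

*b) Under A2, for every $\lambda>0$,*

$$\mathrm{Prob}\{\Psi(x_t^{ag})-\Psi^*\ge B_e(t)+\lambda B_p(t)\}\le\exp\{-\lambda^2/3\}, \tag{3.5}$$

*where $B_p(t):=\sigma R\,\Gamma_t\big(\sum_{\tau=1}^t\alpha_\tau^2/\Gamma_\tau^2\big)^{1/2}$.*

*c) If $X$ is compact and $\{\gamma_t/\Gamma_t\}_{t\ge1}$ is only assumed to be nondecreasing, then a) and b) hold with the first term of $B_e(t)$ changed to $\gamma_t\bar V(x^*)$, where $\bar V(x^*):=\max_{u\in X}V(u,x^*)$.*

The hypotheses are those of [5, Theorem 1]. The conclusions there have the larger quantities

$$\mathcal B_e(t)=B_e(t)+(M^2+\sigma^2)W_t,\qquad\mathcal B_p(t)=B_p(t)+2\sigma^2W_t$$

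in place of $B_e(t)$ and $B_p(t)$, and $\exp\{-\lambda^2/3\}+\exp\{-\lambda\}$ on the right of (3.5). Thus each part of Theorem 1 implies the corresponding part of the original theorem.

### 3.2 Convergence analysis

Lemma 2 and Proposition 3 describe one iteration, and Lemma 4 is the concentration inequality. The theorem follows by summation.

**Lemma 2** *Let $\phi=\psi+b\,\omega$, where $\psi:X\to\mathbb R$ is convex and $b\ge0$. If $u$ minimizes $\phi$ over $X$, then $\phi(u)+bV(u,x)\le\phi(x)$ for all $x\in X$.*

*Proof.* For $s\in(0,1]$, minimality and the convexity of $\psi$ give

$$0\le\frac{\phi(u+s(x-u))-\phi(u)}s\le\psi(x)-\psi(u)+b\,\frac{\omega(u+s(x-u))-\omega(u)}s.$$

As $s\downarrow0$, the right-hand side tends to $\phi(x)-\phi(u)-bV(u,x)$. ∎

Let $\delta_t:=G(x_t^{md},\xi_t)-g(x_t^{md})$. Since $\alpha_t\mu+\beta_t=\mu+\gamma_t$, the weighted mean of the two prox-centers in (3.2) is

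$$x_{t-1}^+:=\frac{\alpha_t\mu\,x_t^{md}+\beta_tx_{t-1}}{\mu+\gamma_t}\in X.$$

The noise will enter the analysis only through

$$\zeta_t:=\max_{x\in X}\Big\{\alpha_t\langle\delta_t,x^*-x\rangle-\frac{q_t}4\|x-x_{t-1}^+\|^2\Big\}. \tag{3.6}$$

We measure progress by $\Phi_t:=\Psi(x_t^{ag})-\Psi^*+(\mu+\gamma_t)V(x_t,x^*)$, with $\gamma_0:=0$.

**Proposition 3** *Suppose that $q_t>0$ and that (2.2) holds if $\mu>0$. Then*

$$\Phi_t\le(1-\alpha_t)\Phi_{t-1}+[\gamma_t-(1-\alpha_t)\gamma_{t-1}]V(x_{t-1},x^*)+\frac{\alpha_t^2M^2}{q_t}+\zeta_t. \tag{3.7}$$

*Proof.* Write $y=x_t^{md}$ and $r=\|x_t-x_{t-1}^+\|$, and define the convex functions

$$\ell(x):=f(y)+\langle g(y),x-y\rangle+\mathcal X(x),\qquad h(x):=\alpha_t[\ell(x)+\mu V(y,x)]+\beta_tV(x_{t-1},x).$$

By (1.2) and (2.2), $\ell\le\ell+\mu V(y,\cdot)\le\Psi$. By (2.1) and the convexity of $\|\cdot\|^2$, $h(x_t)\ge\alpha_t\ell(x_t)+\nu(\mu+\gamma_t)r^2/2$. Clearing the denominator in (3.1) shows that $y=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_{t-1}^+$, so $\|x_t^{ag}-y\|=\alpha_tr$. These facts, (1.2) and the convexity of $\ell$ yield

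$$\Psi(x_t^{ag})\le\ell(x_t^{ag})+\frac{L\alpha_t^2}2r^2+M\alpha_tr\le(1-\alpha_t)\Psi(x_{t-1}^{ag})+h(x_t)-\frac{q_t}2r^2+M\alpha_tr.$$

By (3.2), $x_t$ minimizes $h+\alpha_t\langle\delta_t,\cdot\rangle$, which is a convex function plus $(\mu+\gamma_t)\omega$. Hence Lemma 2 and (3.6) give

$$\begin{aligned}h(x_t)+(\mu+\gamma_t)V(x_t,x^*)&\le h(x^*)+\alpha_t\langle\delta_t,x^*-x_t\rangle\\&\le\alpha_t\Psi^*+\beta_tV(x_{t-1},x^*)+\zeta_t+\frac{q_t}4r^2.\end{aligned}$$

Adding the last two displays and using $M\alpha_tr-q_tr^2/4\le\alpha_t^2M^2/q_t$, we obtain (3.7). ∎

The next lemma is the martingale inequality of [10], extended to allow a positive conditional mean.

**Lemma 4** *For $\tau=1,\ldots,t$, let $Z_\tau$ be a measurable function of $\xi_1,\ldots,\xi_\tau$ such that $\mathbb E_{\tau-1}Z_\tau\le m_\tau$ and $\mathbb E_{\tau-1}\exp\{Z_\tau^2/\sigma_\tau^2\}\le e$, where $m_\tau\ge0$ and $\sigma_\tau>0$ are constants. Put $S:=(\sum_{\tau=1}^t\sigma_\tau^2)^{1/2}$. Then*

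$$\mathrm{Prob}\Big\{\sum_{\tau=1}^t(Z_\tau-m_\tau)\ge\lambda S\Big\}\le\exp\{-\lambda^2/3\},\quad\forall\lambda>0.$$

*Proof.* For real $s$ and $u$, we have $su\le3s^2/4+u^2/3$. Also $u^2\le\frac32e^{2u^2/3-1}$, because $v\le e^{v-1}$ for all $v$. Therefore

$$\frac{d^2}{ds^2}e^{su}=u^2e^{su}\le\frac32\,e^{u^2-1}e^{3s^2/4}\le e^{u^2-1}\frac{d^2}{ds^2}e^{3s^2/4}.$$

Integrating twice from $s=0$ gives

$$e^{su}\le1+su+e^{u^2-1}\big(e^{3s^2/4}-1\big). \tag{3.8}$$

Take $u=Z_\tau/\sigma_\tau$ and $s=\theta\sigma_\tau$ with $\theta>0$. Since $m_\tau\ge0$,

$$\mathbb E_{\tau-1}e^{\theta Z_\tau}\le\theta m_\tau+e^{3\theta^2\sigma_\tau^2/4}\le e^{\theta m_\tau+3\theta^2\sigma_\tau^2/4}.$$

By successive conditioning and Markov's inequality, the probability in question is at most $\exp\{3\theta^2S^2/4-\theta\lambda S\}$. Choose $\theta=2\lambda/(3S)$. ∎

**Proof of Theorem 1:** With the convention $1/\Gamma_0:=0$, we have $(1-\alpha_t)/\Gamma_t=1/\Gamma_{t-1}$ for all $t\ge1$. Dividing (3.7) by $\Gamma_t$ and summing gives

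$$\frac{\Phi_t}{\Gamma_t}\le\sum_{\tau=1}^t\Big(\frac{\gamma_\tau}{\Gamma_\tau}-\frac{\gamma_{\tau-1}}{\Gamma_{\tau-1}}\Big)V(x_{\tau-1},x^*)+\sum_{\tau=1}^t\frac1{\Gamma_\tau}\Big(\frac{\alpha_\tau^2M^2}{q_\tau}+\zeta_\tau\Big).$$

The first sum equals $\gamma_1V(x_0,x^*)$ in parts a) and b). In part c), its coefficients are nonnegative and add up to $\gamma_t/\Gamma_t$, so it is at most $\gamma_t\bar V(x^*)/\Gamma_t$. In every case, with the corresponding $B_e(t)$,

$$\Psi(x_t^{ag})-\Psi^*\le\Phi_t\le B_e(t)+\Gamma_t\sum_{\tau=1}^t(Z_\tau-m_\tau),\quad\text{where } Z_\tau:=\frac{\zeta_\tau}{\Gamma_\tau},\ \ m_\tau:=\frac{\alpha_\tau^2\sigma^2}{\Gamma_\tau q_\tau}. \tag{3.9}$$

It therefore suffices to deduce (3.4) and (3.5) from (3.9).

We have

$$0\le\zeta_t-\alpha_t\langle\delta_t,x^*-x_{t-1}^+\rangle\le\max_{r\ge0}\Big\{\alpha_t\|\delta_t\|_*r-\frac{q_t}4r^2\Big\}=\frac{\alpha_t^2\|\delta_t\|_*^2}{q_t}, \tag{3.10}$$

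where the first inequality comes from taking $x=x_{t-1}^+$ in (3.6), and the second from the definition of the dual norm. The points $x_t^{md}$ and $x_{t-1}^+$ depend only on $\xi_1,\ldots,\xi_{t-1}$. So the inner product in (3.10) has conditional mean zero, and A1 gives $\mathbb E_{t-1}Z_t\le m_t$. Taking expectations in (3.9) proves (3.4).

These expectations exist even if $X$ is unbounded, by induction on $t$. Indeed, if $x_0,\ldots,x_{t-1}$ are square integrable, then so is their convex combination $x_{t-1}^+$. Then $\zeta_t$ is integrable by (3.10), and $x_t$ is square integrable by (3.9) and (2.1).

For (3.5) we may assume $0<R<\infty$, since otherwise the event is empty. Dropping the quadratic term in (3.6) bounds $\zeta_t$ from above, and the first inequality in (3.10) bounds it from below. Together they give

$$|\zeta_t|\le\alpha_tR\,\|\delta_t\|_*. \tag{3.11}$$

By A2, Lemma 4 now applies to the sum in (3.9) with $\sigma_\tau=\alpha_\tau\sigma R/\Gamma_\tau$. Since $\Gamma_tS=B_p(t)$, this proves (3.5). ∎

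## 4 A nearly optimal algorithm for strongly convex problems

We illustrate Theorem 1 with the stepsizes of [5, Proposition 9].

**Proposition 5** *Let $\mu,L>0$, $\alpha_t=2/(t+1)$ and $\gamma_t=4L/[\nu t(t+1)]$, and assume (2.2) and A2. For every $t\ge1$ and $\Lambda\in(0,1)$, with probability at least $1-\Lambda$,*

$$\Psi(x_t^{ag})-\Psi^*\le\frac{4LV(x_0,x^*)}{\nu t(t+1)}+\frac{4(M^2+\sigma^2)}{\nu\mu(t+1)}+2\sigma R\sqrt{\frac{\ln(1/\Lambda)}t}.$$

*Proof.* Here $\Gamma_t=2/[t(t+1)]$, $\gamma_t/\Gamma_t=2L/\nu$, $q_t\ge\nu\mu$ and $\alpha_t^2/\Gamma_t\le2$, so $W_t\le4/[\nu\mu(t+1)]$. Moreover, $\alpha_\tau/\Gamma_\tau=\tau$ and $\sum_{\tau=1}^t\tau^2\le t(t+1)^2/3$, so $B_p(t)\le2\sigma R/\sqrt{3t}$. Apply (3.5) with $\lambda=\sqrt{3\ln(1/\Lambda)}$. ∎

In contrast with [5, Proposition 9], the term involving $\sigma^2/\mu$ does not depend on the confidence level.

## 5 Concluding remarks

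All three parts of the AC-SA convergence theorem follow from the pathwise inequality (3.9) and two properties of its error term: the mean bound supplied by (3.10) and the size bound (3.11). The usual analysis replaces the error by a quadratic majorant at the outset. This loses (3.11), and is the reason that it needs a second concentration argument. As in [5], our large-deviation bound is informative only when $X$ is bounded; for unbounded sets with $\mu=0$, see [4, 12].
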